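# Causes of Effects Can Be Exponentially Harder to Learn than Effects of Causes in Monotone Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior causal effects attribute an individual's outcome to one of $p$ correlated binary causes. Lu et al. (2023) and Luo et al. (2024) identified them under sequential ignorability, monotonicity and, for continuous outcomes, perfect positive rank. We ask how many observations are needed, in the worst case, to estimate them to a fixed small error. We keep these assumptions and add overlap and a bounded outcome that is monotone in the causes. Conditional average causal effects then need $\exp(\sqrt p)$ observations, up to logarithmic factors in the exponent, however strongly the causes depend on each other. Posterior total causal effects need exponentially many in $p$ if a fixed fraction, below one half, of the causes follow the cause of interest. They also do if the outcome is recorded exactly and its conditional density can be of order $\sqrt p$. These lower bounds persist with adaptive experiments and with training data that reveal both potential outcomes. The upper bounds come from extending the Bshouty–Tamon sample bound for monotone functions from independent inputs to every unknown monotone network. The resulting estimator is not computationally efficient.

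## 1. Introduction

A study of risk factors can serve two purposes. It can predict how much an exposure would raise the blood pressure of people with a given history, which is a question about the effects of causes. It can also explain how much of one patient's observed hypertension is due to that exposure, which is a question about the causes of effects (Pearl, 2000; Dawid et al., 2014). The second question is usually considered harder because the data distribution does not determine its answer. Research has therefore concentrated on assumptions that restore identification.

For correlated binary causes and a binary outcome, Lu et al. (2023) identified posterior causal effects under sequential ignorability and monotonicity. Luo et al. (2024) treated continuous outcomes by adding perfect positive rank, and obtained root-$n$ estimators for a fixed number $p$ of causes. Zhou and Sun (2026) derived sharp bounds without such shape restrictions. The asymptotic variances in Luo et al. (2024) are inversely proportional to the probabilities of single configurations of the causes, of which there are $2^p$. Yet the motivation for posterior effects is to compare many causes. Since monotonicity is a strong restriction, one may hope that the assumption that gives identification also removes this exponential cost.

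In this paper, we show that it removes the exponential cost for effects of causes, but not for causes of effects. Assume overlap and a bounded outcome that is monotone in the causes. Let $q<p/2$ causes follow the cause of interest, and let $L\in[4,p]$ bound the conditional density of the outcome. Up to logarithmic factors, the logarithm of the minimax sample size is as follows.

- For the conditional average causal effect, it is $\sqrt p$, whatever $q$ and $L$ are.
- For the posterior total causal effect given a complete record, it lies between $\min\{p,(L+\sqrt q)\sqrt p\}$ and $\min\{p,(L+q)\sqrt p\}$.

On a natural subclass, the first sample size is quasi-polynomial while the second remains exponential. When the outcome is monotone only in the earlier causes, our bounds match for all such $q$ and $L$.

Known separations between the levels of the causal hierarchy concern what lower-level distributions leave undetermined (Bareinboim et al., 2022; Emadi, 2026). Here both targets are identified from the same observational distribution, and the separation is purely statistical.

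The main technical step is the upper bound. Bshouty and Tamon (1996) learned monotone functions of independent bits from $\exp\{O(\sqrt p\log p)\}$ observations, and Harms and Yoshida (2022) covered general product distributions. Our causes are dependent and their law is unknown. In that situation, even a metric entropy bound for each possible law does not imply learnability (Dudley et al., 1994). We construct one small class of functions that approximates every monotone function under every monotone network. To our knowledge, this result is new. Its proof uses the familiar link between noise smoothing and low-degree approximation (Blais et al., 2010). Our lower bounds use the random functions of Talagrand (1996), arranged in bands as in Black (2024). All proofs are in the supplementary material.

## 2. Notation and definitions

Let $X=(X_1,\ldots,X_p)$ be binary causes in a known causal order, and let $Y\in[0,1]$ be the outcome. Fix a cause of interest $Z=X_k$. Write $X=(A,Z,D)$, where $A$ contains the $r=k-1$ earlier causes and $D$ contains the $q=p-k$ later ones. Subscripts denote potential outcomes, for which we assume consistency and composition. We write $\preceq$ for the coordinatewise order and $|d|$ for the number of ones in $d$.

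The effect of the cause is measured by the conditional average causal effect
$$\Delta(a)=E(Y_{Z=1}-Y_{Z=0}\mid A=a).$$
Attribution is measured by the posterior total causal effect of Luo et al. (2024). We consider two kinds of evidence about the outcome, the event $\mathcal E=\{Y>1/2\}$ and the exact value:
$$\tau(x,\mathcal E)=E(Y_{Z=1}-Y_{Z=0}\mid X=x,\mathcal E),\qquad \tau(x,y)=E(Y_{Z=1}-Y_{Z=0}\mid X=x,Y=y).$$

An estimator is built from $n$ independent records and then applied to a new individual $(X,Y)$ from the same population. The risks for the three targets are
$$\mathcal R_\Delta=E|\hat\Delta(A)-\Delta(A)|,\qquad \mathcal R_{\mathcal E}=E\{\mathbb I(\mathcal E)|\hat\tau(X,\mathcal E)-\tau(X,\mathcal E)|\},\qquad \mathcal R_Y=E|\hat\tau(X,Y)-\tau(X,Y)|.$$
These risks average over individuals, so a small fraction of unusual records cannot make them large. For a class of models and an accuracy $\alpha$, let $n_\Delta$, $n_{\mathcal E}$ and $n_Y$ be the smallest sample sizes at which some estimator has the corresponding risk at most $\alpha$ throughout the class.

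## 3. Sample sizes for posterior causal estimands and required assumptions

### 3.1 Assumptions

The first three assumptions follow Luo et al. (2024), with the first stated in its independent-errors form.

**Assumption 1 (Sequential ignorability).** The response functions $x_{1:s-1}\mapsto (X_s)_{x_{1:s-1}}$, for $s=1,\ldots,p$, and $x\mapsto Y_x$ are mutually independent.

**Assumption 2 (Monotonicity).** Each $(X_s)_{x_{1:s-1}}$ is nondecreasing in $x_{1:s-1}$.

**Assumption 3 (Perfect positive rank).** $Y_x=m(x,\epsilon)$, where $\epsilon$ is uniform on $[0,1]$ and $m(x,\cdot):[0,1]\to[0,1]$ is continuous and strictly increasing.

Let $F_x$ be the distribution function of $Y_x$.

**Assumption 4 (Overlap and bounded density).** For some $\kappa\in(0,1/2]$, we have $\kappa\le \mathrm{pr}(Z=1\mid A)\le1-\kappa$. Every $F_x$ has a density bounded by $L$.

**Assumption 5 (Monotone outcome).** The function $m(a,z,d,u)$ is nondecreasing (i) in $a$, and (ii) in $(z,d)$.

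Assumption 5 is the continuous counterpart of the outcome monotonicity in Lu et al. (2023). Luo et al. (2024) do not need it for identification. Some restriction of this kind is needed here, because otherwise $\Delta$ is an unrestricted function of $r$ bits.

Put $f_s(x_{1:s-1})=\mathrm{pr}\{(X_s)_{x_{1:s-1}}=1\}$. These functions are nondecreasing, and they are the successive conditional probabilities of $X$. We call any law generated in this way a *monotone network*. It is the law of $\Psi(U)$, where $U$ is uniform on $[0,1]^p$ and
$$\Psi_s(u)=\mathbb I\big[u_s>1-f_s\{\Psi_{1:s-1}(u)\}\big].\tag{1}$$
The map $\Psi$ is nondecreasing. No sparsity or weak dependence is assumed.

Let $X^*$ be the vector of causes that would arise if $Z$ were switched to its other value. Let $R(\cdot\mid x)$ be its law given $X=x$. The next lemma restates the identification result of Luo et al. (2024).

**Lemma 1.** Under Assumptions 1–3, $(X,X^*)$ is independent of $\epsilon$. Its law is obtained by running (1) twice with the same $U$, switching $Z$ in the second run. With
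$$T(x,u)=(2z-1)\Big\{m(x,u)-\sum_{x^*}R(x^*\mid x)\,m(x^*,u)\Big\},$$
we have $\tau(x,y)=T\{x,F_x(y)\}$, and $\tau(x,\mathcal E)$ is the average of $T(x,u)$ over $F_x(1/2)<u<1$.

### 3.2 Effects of causes and causes of effects

Throughout, $\alpha_0>0$ is a sufficiently small absolute constant and $\alpha\in(0,\alpha_0]$ is fixed. The positive constants $c$ and $C$ depend at most on $\alpha$ and $\kappa$. The results of this section hold for all sufficiently large $p$, uniformly over $0\le q<p/2$ and $4\le L\le p$.

**Theorem 1.** For the class of models satisfying Assumptions 1–5,
$$
\begin{aligned}
c\sqrt p&\le\log n_\Delta\le C\sqrt p\,\log^3p,\\
c\sqrt{(q+1)p}&\le\log n_{\mathcal E}\le C\min\{p,(q+1)\sqrt p\,\log^3p\},\\
c\min\{p,(L+\sqrt q)\sqrt p\}&\le\log n_Y\le C\min\{p,(L+q)\sqrt p\,\log^3p\}.
\end{aligned}
$$
The lower bounds still hold if each training record is collected under an adaptively chosen intervention on the causes and also reveals both $Y_{Z=0}$ and $Y_{Z=1}$.

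Attribution thus has two costs that the estimation of $\Delta$ does not have. The first comes from post-treatment evidence: when $q$ is proportional to $p$, the sample size is exponential even for the coarse event $\mathcal E$. The second comes from the exact outcome: when $L\ge\sqrt p$, the sample size is exponential even if $q=0$. In these two regimes, estimating each configuration of the causes separately is optimal up to the constant in the exponent. The bounds for $\log n_Y$ also agree up to logarithmic factors whenever $q\le L$.

The separation is wider when the combined effect of the earlier causes is moderate. Let $P_t$ be the network obtained by multiplying the odds of every $f_s$ by $e^t$, which is the incremental intervention of Kennedy (2019). For a nondecreasing function $g$ of the causes, define
$$\omega_g(t)=E_{P_t}(g)-E_{P_{-t}}(g).$$

**Corollary 1.** Let $q=\lfloor(p-1)/2\rfloor$ and $L=4$. Consider the models satisfying Assumptions 1–5 in which $g(a,z)=E(Y_{A=a,Z=z})$ has $\omega_g(t)\le t$ for $0<t\le1$. For this class, $n_\Delta\le\exp(C\log^3p)$, whereas $n_{\mathcal E}$ and $n_Y$ are at least $\exp(cp)$.

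### 3.3 Other outcomes and other evidence

A later cause may be protective, as organ damage lowers body weight in the toxicology study of Luo et al. (2024). If the outcome may depend arbitrarily on $(Z,D)$, we can determine the exponent throughout the range of $q$ and $L$.

**Theorem 2.** For the class of models satisfying Assumptions 1–4 and 5(i),
$$c\min\{p,(q+1)L\sqrt p\}\le\log n_Y\le C\min\{p,(q+1)L\sqrt p\,\log^3p\}.$$
The same bounds, with $L$ replaced by $1$, hold for $\log n_{\mathcal E}$ and $\log n_\Delta$.

One might hope to reach a polynomial sample size by reporting one average over all affected individuals. This fails even in a randomized trial, where the average causal effect needs only $O(\alpha^{-2})$ records.

**Theorem 3.** Consider the models satisfying Assumptions 1–5 in which $Z$ is a fair coin independent of $A$ and $\mathrm{pr}(Y>3/4)\ge1/200$. Estimating the number $E(Y_{Z=1}-Y_{Z=0}\mid Y>3/4)$ with mean absolute error at most $\alpha$ throughout this class requires at least $\exp(c\sqrt p)$ records.

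## 4. Estimation

The subexponential upper bounds all follow from one regression theorem.

**Theorem 4.** Let $p\ge2$, $t\in(0,1]$ and $\eta\in(0,1/2]$. There is an estimator $\hat g$, depending only on $(p,t,\eta)$ and the data, with the following property. Suppose that $X$ follows a monotone network, that $W\in[0,1]$, and that $E(W\mid X)=g(X)$ for a nondecreasing $g:\{0,1\}^p\to[0,1]$. From $n\ge\exp\{Ct^{-1}\log^3(p/\eta)\}$ independent copies of $(X,W)$,
$$E|\hat g(X)-g(X)|\le9\,\omega_g(t)+\eta .$$
Moreover, $\omega_g(t)\le t\sqrt p/2$. Consequently, error at most $\eta$ is attainable uniformly over all such networks and regressions when
$$n\ge\exp\{C\eta^{-1}\sqrt p\,\log^3(p/\eta)\}.\tag{2}$$
Here $C$ is absolute.

The theorem covers every strictly positive law that is multivariate totally positive of order two, since such laws have nondecreasing conditional probabilities (Karlin and Rinott, 1980). In particular, it covers ferromagnetic Ising models on any graph and at any temperature.

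The proof does not estimate the law of $X$. It traps the unknown map $\Psi$, with high probability, between two maps taken from a fixed small family. No monotone function can tell these two maps apart by more than about $\omega_g(t)$. This yields a finite class $\mathcal H$ of candidate regressions, from which $\hat g$ is selected by minimum distance.

We estimate posterior effects in two steps. First, estimate $f_s$ for $s>k$, and estimate $F_x(j/N)$ for $j=1,\ldots,N$, where $N$ is even. All estimates take values in $[0,1]$. Second, compute $\hat R$ from (1) using $\hat f_s$, defining it arbitrarily when the conditioning event has estimated probability zero. Put
$$\hat m(x,u)=\frac1N\sum_{j=1}^N\mathbb I\{\hat F_x(j/N)<u\},\qquad \hat\epsilon=\hat F_x(\lceil Ny\rceil/N),$$
$$\hat\tau(x,y)=(2z-1)\Big\{y-\sum_{x^*}\hat R(x^*\mid x)\,\hat m(x^*,\hat\epsilon)\Big\}.$$
Define $\hat T$ by substituting $\hat m$ and $\hat R$ in Lemma 1. Let $\hat\tau(x,\mathcal E)$ be its average over $\hat F_x(1/2)<u<1$, or zero if this interval is empty.

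**Lemma 2.** Under Assumptions 1–4, suppose that each $\hat f_s$ has mean absolute error at most $\eta_1$, and each $\hat F_X(j/N)$ has mean absolute error at most $\eta_2$, under the observational law. If $N\ge1/\eta_2$, then
$$\mathcal R_{\mathcal E}\le C(q\eta_1+\eta_2),\qquad \mathcal R_Y\le C\{q\eta_1+\eta_2+(L\eta_2)^{1/2}\}.$$

## 5. Examples

The two examples below give the lower bounds in Theorems 1 and 2. In both, $A$ is uniform, $Z$ is an independent fair coin, and the causes are generated by (1). Both use a monotone risk score whose trend is known but whose last unit is not.

**Lemma 3.** Let $r$ be sufficiently large and let $B$ be an integer with $1\le B\le\sqrt r$. There are disjoint cells $\Omega_i\subset\{0,1\}^r$ and integers $j_i\in\{0,\ldots,B-1\}$ such that
$$\sum_i\mathrm{pr}(A\in\Omega_i)\ge\frac1{30},\qquad \max_i\mathrm{pr}(A\in\Omega_i)\le2^{1-B\sqrt r/8},$$
and with the following property. For every binary vector $b=(b_i)$ there is a nondecreasing $\Lambda_b:\{0,1\}^r\to\{0,\ldots,B\}$ that equals $j_i+b_i$ on $\Omega_i$. Outside the cells, $\Lambda_b$ does not depend on $b$.

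### 5.1 Example 1: A precisely predictable outcome

Take integers $1\le K\le L-2$ and $0\le Q\le q$ with $B=(Q+1)K\le\sqrt r$. Let $D_l=\mathbb I\{\Lambda_0(A)\ge lK\}$ for $l\le Q$, where $\Lambda_0$ corresponds to $b=0$. Any remaining later causes are zero. Put
$$m(a,0,d,u)=\frac u2,\qquad m(a,1,d,u)=\frac12+\frac{\big[\Lambda_b(a)-K|d_{1:Q}|\big]_0^K+2u}{2(K+2)},$$
where $[\,\cdot\,]_0^K$ denotes truncation to $[0,K]$. Assumptions 1–4 and 5(i) hold, and Assumption 5(ii) holds when $Q=0$.

An unknown bit $b_i$ changes $\Delta$ by only $1/\{2(K+2)\}$. For an exposed individual, however, it changes the inferred rank by $1/2$ and the attribution by $1/4$. An error that is negligible for prediction can therefore decide an explanation.

### 5.2 Example 2: Many weak mediators

Think of $Z$ as a toxic exposure and of $D$ as $q\ge1$ possible lesions. Put $B=\lfloor\sqrt q\rfloor$. Given $(A,Z)$, the lesions occur independently. Each has probability $1/4$ if $Z=0$, and probability
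$$\pi=\frac12+\frac{\Lambda_b(A)}{4B}$$
if $Z=1$. The outcome has the known additive form
$$Y=Z/2+\mathbb I(|D|>q/4)/4+\epsilon/4 .$$
Assumptions 1–5 hold with $L=4$.

By Hoeffding's inequality, $\Delta(a)$ is known to within $e^{-q/8}$ without any data. Now consider an exposed individual with $v>q/4$ lesions. By Lemma 1, each lesion would have occurred without exposure with probability $1/(4\pi)$, independently of the others. Hence
$$\tau(x,y)=\tau(x,\mathcal E)=\frac34-\frac14\,\mathrm{pr}\big[\mathrm{Bin}\{v,1/(4\pi)\}>q/4\big].\tag{3}$$
Attribution depends on whether the individual has more lesions than expected. A change of order $q^{-1/2}$ in $\pi$ can reverse that comparison.

The proof shows that it takes $\exp(c\sqrt{pq})$ records even to decide reliably whether (3) exceeds the benchmark $5/8$. With the binary outcome $\mathbb I(|D|>q/4)$, the same proof gives this lower bound for the posterior total causal effect of Lu et al. (2023).

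## 6. Discussion

Identification does not remove the difference between effects of causes and causes of effects. Intervention passes changes forward through the network and preserves monotonicity. Attribution must also infer an individual's unobserved susceptibility, and a higher predicted risk lowers the susceptibility inferred from the same evidence. This step is not monotone, and it magnifies small regression errors.

Luo et al. (2024) emphasize the information lost by binarizing an outcome. Theorem 1 gives the price of using the exact outcome as evidence. For bounded $q$, it multiplies the exponent of the sample size by $\min(L,\sqrt p)$, up to logarithmic factors.

Our results are worst-case statements and do not rule out accurate attribution in sparse or parametric networks. We also leave three questions open. First, under full outcome monotonicity, we have not closed the gap between $\sqrt q$ and $q$ in Theorem 1. Second, our class $\mathcal H$ is far too large to search in practice. Third, we do not know whether a subexponential sample suffices for continuous outcomes when there are many mediators but the evidence omits them.

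## Supplementary material

### S1. Proof of Lemma 1

Independence from $\epsilon$ follows from Assumption 1. By Assumption 2 and induction, the factual and switched histories are ordered at every step. Given these histories, the next two values form an ordered binary pair, whose margins are given by $f_s$ by Assumption 1. The law of an ordered binary pair is determined by its margins, and (1) produces an ordered pair with the same margins. The formulas follow from $\epsilon=F_X(Y)$. ∎

### S2. A simultaneous sandwich

**Lemma S1.** Let $t\in(0,1]$ and $\gamma\in(0,1/4]$, and let $U$ be uniform on $[0,1]^p$. There are random vectors $U^-\preceq U\preceq U^+$ and a finite family $\mathcal B$ of binary functions on $[0,1]^p$, all depending only on $(p,t,\gamma)$, with
$$\log|\mathcal B|\le\exp\{Ct^{-1}\log^3(p/\gamma)\},$$
such that the following hold for the map $\Psi$ of every monotone network.

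(i) For every nondecreasing $g$, we have $E[g\{\Psi(U^+)\}-g\{\Psi(U^-)\}]\le\omega_g(t)$.

(ii) For every nondecreasing $\phi:\{0,1\}^p\to\{0,1\}$ and $\chi=\phi\circ\Psi$, there are $\chi^-,\chi^+\in\mathcal B$ such that, with probability at least $1-4\gamma$,
$$\chi(U^-)\le\chi^-(U)\le\chi(U)\le\chi^+(U)\le\chi(U^+).$$

*Proof.* We construct the upper objects. The lower ones are obtained by replacing maxima with minima and applying the argument to $1-\chi$. Set
$$J=\lceil\log_2(1/\gamma)\rceil,\quad \delta=1-e^{-t/J},\quad \beta=\sqrt\gamma/12,\quad M=\lceil2p/\beta^2\rceil,\quad \ell=\lceil6\delta^{-1}\log(1/\beta)\rceil .$$
Note that $t/(2J)\le\delta\le1/2$.

*Step 1: raising the errors.* Form $V$ from $U$ independently across coordinates. With probability $1-\delta$, put $V_s=U_s$. Otherwise, put $V_s=\max(U_s,U'_s)$ for a fresh uniform $U'_s$. Let $U^+$ be the coordinatewise maximum of $J$ copies of $V$ that are independent given $U$.

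The coordinates of $U^+$ are independent, and $\mathrm{pr}(U_s^+\le1-f)=(1-f)(1-\delta f)^J$. So $\Psi(U^+)$ is a network in which the odds $f/(1-f)$ have become
$$\frac{(1-\delta f)^{-J}-1+f}{1-f}\le\frac{e^tf}{1-f}.$$
The inequality holds because $(1-\delta f)^{-J}$ is convex in $f$ and equals $1$ and $e^t$ at the endpoints. Coupling the two networks through (1) shows that $\Psi(U^+)$ is stochastically smaller than $P_t$. With its lower counterpart, this proves (i).

*Step 2: raising is a smoothing operation.* Define $\mathcal K\chi(u)=E\{\chi(V)\mid U=u\}$. Each $V_s$ has a law $\nu$ with density $1-\delta+2\delta v\le1+\delta$. For a square-integrable function $\varphi$ of one coordinate, comparing two conditionally independent copies of $V_s$ gives
$$
\begin{aligned}
E\,\mathrm{var}\{\varphi(V_s)\mid U_s\}&\ge\delta(1-\delta)\,E[\varphi\{\max(U_s,U'_s)\}-\varphi(U_s)]^2\\
&=\delta(1-\delta)\,\mathrm{var}\,\varphi(U_s)\ \ge\ \frac\delta3\,\mathrm{var}\,\varphi(V_s).
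\end{aligned}
$$
The equality uses the symmetry of $U_s$ and $U'_s$, and the last step uses the density bound. Hence the one-coordinate operator maps centered functions in $L^2(\nu)$ to centered functions in $L^2[0,1]$, with squared norm at most $1-\delta/3$.

Take a binary function with Hoeffding decomposition $\sum_S\chi_S$ under $\nu^{\otimes p}$. The operator $\mathcal K$ is a tensor product, so $\mathcal K\chi_S$ is the $S$-component of its image under the uniform law. The squared norm of this component is at most $(1-\delta/3)^{|S|}$ times that of $\chi_S$. The components of the image with $|S|>\ell$ therefore have total squared norm at most $e^{-\delta\ell/3}\le\beta^2$.

*Step 3: a finite net.* Let $\chi=\phi\circ\Psi$ and $\chi_M(u)=\chi(\lceil Mu\rceil/M)$. Rounding $V$ can first change $\Psi$ at step $s$ only if $V_s$ lies in an interval of length $1/M$ determined by the earlier coordinates. Thus
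$$\|\mathcal K\chi-\mathcal K\chi_M\|_2^2\le \mathrm{pr}\{\chi(V)\ne\chi_M(V)\}\le2p/M\le\beta^2 .$$
Rounding commutes with maxima, so $\mathcal K\chi_M$ is a function of $\lceil Mu\rceil$. Its truncation to components of order at most $\ell$ lies in the unit ball of the space spanned by indicators that fix at most $\ell$ coordinates of $\lceil Mu\rceil$. This space has dimension at most $(1+pM)^\ell$.

Fix a $\beta$-net of that ball, with log cardinality at most $(1+pM)^\ell\log(3/\beta)$. Some element $G$ of the net satisfies $\|G-\mathcal K\chi\|_2\le3\beta$. Let $\mathcal B$ consist of the functions $\mathbb I(G>3/4)$, for $G$ in the net, and their complements. It has the stated size.

*Step 4: the sandwich.* Put $\chi^+=\mathbb I(G>3/4)$. Except with probability $144\beta^2=\gamma$, we have $|G(U)-\mathcal K\chi(U)|<1/4$. Work on this event.

If $\chi(U)=1$, monotonicity gives $\mathcal K\chi(U)=1$, so $\chi^+(U)=1$. If $\chi^+(U)=1$, then $\mathcal K\chi(U)>1/2$. Except with conditional probability $2^{-J}\le\gamma$, one of the $J$ copies of $V$ then has $\chi(V)=1$, which forces $\chi(U^+)=1$. The upper half of (ii) thus fails with probability at most $2\gamma$, and so does the lower half. ∎

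### S3. Proof of Theorem 4

*The class $\mathcal H$.* Put $N=\lceil42/\eta\rceil$ and apply Lemma S1 with $\gamma=1/\{4N(p+N)\}$. Consider all triples $(\Psi^-,\Psi^+,G)$ in which $\Psi^-$ and $\Psi^+$ are $p$-tuples from $\mathcal B$ and $G$ is an average of $N$ members of $\mathcal B$. For each triple, choose a nondecreasing $h:\{0,1\}^p\to[0,1]$ minimizing
$$E|h\{\Psi^-(U)\}-G(U)|+E|h\{\Psi^+(U)\}-G(U)|.\tag{4}$$
A minimizer exists by compactness. Let $\mathcal H$ be the set of chosen functions. It depends on neither the network nor $g$, and $\log|\mathcal H|\le(2p+N)\log|\mathcal B|$.

*Approximation.* Fix a network and $g$. Write $X=\Psi(U)$ and $\omega=\omega_g(t)$. Apply Lemma S1(ii) to the $p$ coordinate functions to obtain $\Psi^-$ and $\Psi^+$. Apply it also to $\mathbb I(g\ge j/N)$ for $j=1,\ldots,N$, and let $G$ be the average of the upper approximations. Except with probability $1/N$,
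$$\Psi(U^-)\preceq\Psi^-(U)\preceq X\preceq\Psi^+(U)\preceq\Psi(U^+),\qquad g(X)-1/N\le G(U)\le g\{\Psi(U^+)\}.$$
On this event, the four numbers $g\{\Psi^-(U)\}$, $g(X)$, $g\{\Psi^+(U)\}$ and $G(U)$ lie between $g\{\Psi(U^-)\}-1/N$ and $g\{\Psi(U^+)\}$. By Lemma S1(i), each of the first three has expected distance at most $\omega+2/N$ from $G(U)$.

Since $g$ is a candidate in (4), the minimum is at most $2\omega+4/N$. The chosen $h$ is nondecreasing, so on the same event $h(X)$ lies between $h\{\Psi^-(U)\}$ and $h\{\Psi^+(U)\}$. Hence $E|h(X)-G(U)|\le2\omega+5/N$, and
$$E|h(X)-g(X)|\le3\omega+7/N.\tag{5}$$

*Selection.* Following Yatracos (1985), let $\hat g\in\mathcal H$ minimize
$$\Gamma(h')=\max_{h_1,h_2\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\{W_i-h'(X^{(i)})\}\,\mathrm{sign}(h_1-h_2)(X^{(i)})\Big|,$$
where $(X^{(i)},W_i)$ are the training records. Let $\xi$ be the largest deviation of these averages from their expectations, over all $(h',h_1,h_2)$. The summands lie in $[-1,1]$, so $E\xi\le\{2\log(2|\mathcal H|^3)/n\}^{1/2}$.

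With $h$ from (5), test against $\mathrm{sign}(\hat g-h)$. In the $L^1$ norm of the network,
$$\|\hat g-h\|_1\le\Gamma(\hat g)+\xi+\|g-h\|_1\le\Gamma(h)+\xi+\|g-h\|_1\le2\|g-h\|_1+2\xi .$$
Thus $E\|\hat g-g\|_1\le9\omega+21/N+2E\xi$, which is at most $9\omega+\eta$ at the stated sample size.

*The uniform bound.* Multiplying the odds of a Bernoulli probability $f$ by $e^{\pm t}$ gives Kullback–Leibler divergence $\log(1-f+fe^{\pm t})\mp tf\le t^2/8$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(P_0,P_{\pm t})\le t\sqrt p/4.\tag{6}$$
Hence $\omega_g(t)\le t\sqrt p/2$. Taking $t=\eta/\sqrt p$ and rescaling $\eta$ proves (2). ∎

### S4. Proofs of Lemma 2 and the upper bounds

*Proof of Lemma 2.* By overlap,
$$\mathrm{pr}(X=x)+\mathrm{pr}(X^*=x)=\mathrm{pr}(A=a)\,\mathrm{pr}(D=d\mid a,z)\le\kappa^{-1}\mathrm{pr}(X=x).\tag{7}$$

Starting from the true $(A,Z)$, run both trajectories with $f_s$ and again with $\hat f_s$, using the same $U$. By (7), the probability of a first disagreement at any given step is at most $\eta_1/\kappa$. The expected total variation distance between the joint laws is therefore at most $q\eta_1/\kappa$. The average distance between conditional laws is at most twice the distance between joint laws, so
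$$E\,\mathrm{TV}\{\hat R(\cdot\mid X),R(\cdot\mid X)\}\le2q\eta_1/\kappa.\tag{8}$$

Since $m(x,u)=\int_0^1\mathbb I\{F_x(y)<u\}\,dy$ for $0<u<1$,
$$\int_0^1|\hat m(x,u)-m(x,u)|\,du\le\frac1N+\frac1N\sum_j|\hat F_x(j/N)-F_x(j/N)|.$$
Together with (7) and the independence of $\epsilon$, this gives
$$E|(\hat m-m)(X,\epsilon)|+E|(\hat m-m)(X^*,\epsilon)|\le C\eta_2.\tag{9}$$

Both $T$ and $\hat T$ lie in $[-1,1]$. Comparing their integrals gives
$$\{1-F_x(1/2)\}\,|\hat\tau(x,\mathcal E)-\tau(x,\mathcal E)|\le\int_0^1|(\hat T-T)(x,u)|\,du+2|\hat F_x(1/2)-F_x(1/2)|.$$
Averaging over $X$ and using (8) and (9) proves the bound on $\mathcal R_{\mathcal E}$.

For exact evidence, each grid interval has conditional probability at most $L/N$. Hence
$$E|\hat\epsilon-\epsilon|\le\frac LN+\frac LN\sum_jE|\hat F_X(j/N)-F_X(j/N)|\le2L\eta_2 .$$
The function $\hat m(x,\cdot)$ is nondecreasing from $\mathbb R$ to $[0,1]$, and $\epsilon$ is uniform and independent of $X^*$ and the training data. For any $\zeta>0$, therefore,
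$$
\begin{aligned}
E|\hat m(X^*,\hat\epsilon)-\hat m(X^*,\epsilon)|&\le\mathrm{pr}(|\hat\epsilon-\epsilon|>\zeta)+E\{\hat m(X^*,\epsilon+\zeta)-\hat m(X^*,\epsilon-\zeta)\}\\
&\le2L\eta_2/\zeta+2\zeta .
\end{aligned}
$$
Take $\zeta=(L\eta_2)^{1/2}$ and combine with (8) and (9). ∎

*Upper bounds in Theorem 1 and Corollary 1.* Under Assumptions 1, 2 and 5, $g(a,z)=E(Y_{A=a,Z=z})$ is nondecreasing and is the regression of $Y$ on $(A,Z)$. Also $\Delta(a)=g(a,1)-g(a,0)$. By overlap, an error of $\kappa\alpha$ in $g$ gives $\mathcal R_\Delta\le\alpha$. Use (2) for Theorem 1. For Corollary 1, use Theorem 4 with $t=\eta=\kappa\alpha/10$.

The functions $f_s$ and $1-F_x(y)$ are nondecreasing regressions, with responses $X_s$ and $\mathbb I(Y>y)$. By Lemma 2 it suffices to take $\eta_1=c/(q+1)$, with $\eta_2=c$ for $\mathcal R_{\mathcal E}$ and $\eta_2=c/L$ for $\mathcal R_Y$. Now apply (2).

Alternatively, use sample means within each configuration. Their mean absolute error is at most
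$$\sum_x\mathrm{pr}(x)\Big\{\frac{2}{n\,\mathrm{pr}(x)}\Big\}^{1/2}\le(2^{p+1}/n)^{1/2}.$$
Since $q,L\le p$, a sample of size $Cp^22^p$ always suffices.

*Upper bounds in Theorem 2.* Under Assumption 5(i) alone, the function $\{z+|d|+1-F_x(y)\}/(q+2)$ is nondecreasing in all of $x$. It is the regression of the observed variable $\{Z+|D|+\mathbb I(Y>y)\}/(q+2)$. Estimate it with error $\eta_2/(q+2)$, solve for $F_x(y)$, truncate to $[0,1]$, and apply Lemma 2.

For $\Delta$, the regressions of $(Z+|D|+Y)/(q+2)$ and $(Z+|D|)/(q+2)$ on $(A,Z)$ are both nondecreasing. Estimate each with error $c/(q+2)$ and subtract. The bound $Cp^22^p$ is unchanged. ∎

### S5. Proof of Lemma 3

Put $w=\lceil\sqrt r/B\rceil$ and $\ell=\lfloor r/(4w)\rfloor$, so that $\ell\ge B\sqrt r/8-1$. For $j=0,\ldots,B-1$, let band $j$ consist of the points $a$ with
$$\lceil r/2\rceil+jw\le|a|<\lceil r/2\rceil+(j+1)w .$$
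Since $\sqrt r\le Bw\le2\sqrt r$, the central limit theorem shows that the bands have total probability at least $2/5$ for large $r$.

Identify $a$ with its set of ones. A point with $v$ ones contains a uniformly chosen $\ell$-subset of the coordinates with probability $\theta_v=\binom v\ell/\binom r\ell$. For $v\ge r/2$,
$$\theta_{v+1}/\theta_v=1+\ell/(v+1-\ell)\le1+1/w .$$
So $\theta_v$ varies by a factor of at most $e$ within a band. Its maximum $\bar\theta$ in the band is at most $(3/4)^\ell\le1/2$.

For each band, draw $N=\lfloor1/(2\bar\theta)\rfloor$ independent $\ell$-subsets. Then $N\theta_v\in[1/(4e),1/2]$ throughout the band. Each point of the band contains exactly one of the subsets with probability at least $N\theta_v(1-N\theta_v)>1/12$. Fix a draw for which such points carry at least $1/12$ of the band's probability.

For each subset $i$, let $j_i$ be its band, and let $\Omega_i$ be the points of that band containing subset $i$ and no other subset of the band. The cells have total probability at least $1/30$, and each has probability at most $2^{-\ell}$.

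In band $j$, define $\Lambda_b(a)$ to be $j$ if $a$ contains none of the band's subsets, $j+b_i$ if $a\in\Omega_i$, and $j+1$ if $a$ contains at least two. Put $\Lambda_b=0$ below the bands and $\Lambda_b=B$ above them. Increasing $a$ can only add contained subsets or move it to a higher band, so $\Lambda_b$ is nondecreasing. ∎

### S6. Proofs of the lower bounds

*A common reduction.* In either example, give $b$ independent fair entries. With each training record, reveal the entry of $b$ for the cell containing its value of $A$, if there is one. Given $A$, the rest of the record depends on $b$ only through this entry. This remains true under interventions and when both potential outcomes are supplied. By induction over the records, the unrevealed entries remain independent and fair.

If $n\le2^{B\sqrt r/8}/120$, the revealed cells have total probability at most $1/60$. With probability at least $1/120$, the new individual then has $Z=1$ and belongs to an unrevealed cell $\Omega_i$. For such an individual, $\mathcal E$ holds almost surely in both examples.

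Fix the individual's value of $A$. Let $\mu_0,\mu_1$ be the conditional laws of $(D,Y)$, and $\tau_0,\tau_1$ the targets, under $b_i=0,1$. By the triangle inequality, every estimator has conditional Bayes risk at least
$$\frac12\int|\tau_0-\tau_1|\,d(\mu_0\wedge\mu_1).\tag{10}$$
If (10) is bounded below by an absolute constant, then for small enough $\alpha_0$ we obtain $\log n\ge cB\sqrt p$. Here we use $r\ge(p-1)/2$.

*Example 1.* On $\Omega_i$ we have $|D_{1:Q}|=\lfloor j_i/K\rfloor$, so the truncation is inactive. Observing $Y$ is equivalent to observing $v=b_i+2\epsilon$, which is uniform on $(0,2)$ or on $(1,3)$. These laws share mass $1/2$. On their overlap, $\tau(x,y)=y-(v-b_i)/4$, so the targets differ by $1/4$. When $K=1$, the values of $\Delta(a)$ and of $\tau(x,\mathcal E)$ also differ, by $1/6$. Thus (10) is bounded below in each case.

For $n_Y$, take $K=\min(\lfloor L\rfloor-2,\lfloor\sqrt r\rfloor)$. For $n_\Delta$ and $n_{\mathcal E}$, take $K=1$. Choosing $Q+1=\min(q+1,\lfloor\sqrt r/K\rfloor)$ proves the lower bounds of Theorem 2. Choosing $Q=0$ gives, under Assumptions 1–5,
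$$\log n_\Delta\ge c\sqrt p,\qquad \log n_{\mathcal E}\ge c\sqrt p,\qquad \log n_Y\ge c\min(p,L\sqrt p).\tag{11}$$

*Example 2.* By (11), we may assume that $q$ exceeds a large absolute constant. Since $q\le r$, Lemma 3 applies. On a cell, $\pi$ takes values $\pi_0$ and $\pi_1=\pi_0+1/(4B)$ in $[1/2,3/4]$.

Consider counts $v=|D|$ in the middle third of $[q\pi_0,q\pi_1]$. There are at least $c\sqrt q$ such counts, all within $C\sqrt q$ of both means. By the local limit theorem, each has probability at least $c/\sqrt q$ under both laws. Given the count, the law of $(D,Y)$ does not depend on $b_i$. So $\mu_0\wedge\mu_1$ gives these counts mass at least $c$.

For such $v$, the binomial mean in (3) is at least $q/4+\sqrt q/36$ under $\pi_0$, and at most $q/4-\sqrt q/36$ under $\pi_1$. Both variances are of order $q$. The Berry–Esseen theorem gives $\tau_0\le5/8-c$ and $\tau_1\ge5/8+c$. All these constants are absolute, so (10) is bounded below. Hence $\log n_{\mathcal E}$ and $\log n_Y$ are at least $c\sqrt{pq}$. With (11), this completes the proof of Theorem 1.

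*Corollary 1.* In Example 2, $g(a,z)=g_0(z)-g_1(a,z)$, where $0\le g_0\le1$ and $0\le g_1\le e^{-q/8}$. The probability of $Z=1$ differs by at most $t/2$ between $P_t$ and $P_{-t}$. By (6),
$$\omega_g(t)\le t/2+e^{-q/8}\,t\sqrt p/2\le t$$
when $q=\lfloor(p-1)/2\rfloor$ and $p$ is large. The whole family therefore lies in the class of Corollary 1, and the preceding lower bound applies.

*Theorem 3.* Use Lemma 3 with $B=1$, take $A$ uniform and $D=0$, and put
$$Y=Z/2+\{\Lambda_{b^Z}(A)+\epsilon\}/4$$
for two binary vectors $b^0$ and $b^1$. Assumptions 1–5 hold. Almost surely, $Y>3/4$ exactly when $Z=1$ and $\Lambda_{b^1}(A)=1$.

Let $b^1$ have independent fair entries. Compare the prior $b^0=b^1$ with the prior $b^0=1-b^1$. Unless two records fall in the same cell, the data have the same law under both. For $n\le2^{\sqrt r/20}$, such a collision has probability $o(1)$.

The variable $S=\sum_ib_i^1\,\mathrm{pr}(A\in\Omega_i)$ has mean at least $1/60$ and variance $o(1)$. Condition both priors on $S\ge1/100$. This changes the laws of the data by $o(1)$ in total variation and ensures $\mathrm{pr}(Y>3/4)\ge1/200$. The target is $1/2$ under the first prior and at least $1/2+S/4\ge1/2+1/400$ under the second. Every estimator therefore has worst-case mean absolute error at least $1/800-o(1)$. ∎
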